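# Zero-discount feedback at any discount rate: Sharp global bounds for convex transition problems with quadratic adjustment cost

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sandal and Berge approximate a discounted harvest rule by lifting the zero-discount rule until it passes through the discounted equilibrium. We ask whether a correction of comparable simplicity can be certified for all discount rates. We study transition problems in any dimension with quadratic adjustment cost, unconstrained velocity and a convex, differentiable zero-discount value function. The zero-discount feedback has at most twice the optimal transition loss. Run at half speed, it has at most 5/4 times the optimal loss, for every nonincreasing discount function. For each fixed nonzero state cost, no other continuous feedback does as well over all discount rates. When the rate is known, one universal change of clock gives the factor κ ≈ 1.145, and no way of timing the zero-discount path has a better guarantee over the whole class. The proofs rest on a contraction inequality for gradient flows of convex functions. For one stock with single-peaked adjusted rent we obtain a closed-form harvest rule with the factor 5/4, also when a moratorium binds. The lifted rule has no uniform factor.

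## Contents

1. Introduction
2. Management Problems and Transition Problems
3. An Extension to Independent Layers
4. Bounds on Accuracy
5. Applications
6. Summary and Conclusions

## 1 Introduction

For a renewable resource with utility quadratic in the harvest, the optimal feedback at zero discount rate is given by a square root. At a rate δ > 0 one must in general solve a differential equation. Sandal and Berge [1] propose to keep the zero-discount curve and lift it through the exact equilibrium. They estimate the relative error by O(δ²), and their plots show a close fit even at a sizeable rate. This raises a question that an expansion in δ cannot answer. *Once the target is right, how much can be lost by ignoring the discount rate on the way there, and which fixed correction of the zero-discount solution loses least?*

We measure a policy by its *transition loss*, the amount by which its value falls short of that of an immediate move to equilibrium without adjustment cost. Under the assumptions of Sec. 2 this loss takes the form

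$$\int_0^\infty e^{-\delta t}\left\{\tfrac12|\dot y|^2+U(y)\right\}dt ,\qquad y(0)=x\in R^n .$$

Let $J_\delta(x)$ be its infimum, and let $b_x(s)$ be the running loss at time $s$ along the path that is optimal for the same $U$ at δ = 0. Assume that $J_0$ is convex and differentiable, as it is when $U$ is convex, or when $n=1$ and $U$ has a single trough. We prove that, for all δ > 0 and all $n$,

$$\int_0^{1/\delta}(1-\delta s)\,b_x(s)\,ds\;\le\;J_\delta(x)\;\le\;\kappa\int_0^{1/\delta}(1-\delta s)\,b_x(s)\,ds ,\qquad 1.142<\kappa<1.146 . \tag{1}$$

Thus the optimum under exponential discounting is determined, up to the factor κ, by the zero-discount path under linear discounting. Both constants in Eq. (1) are best possible in this class. So are the following three guarantees.

| Use of the zero-discount path | Worst ratio of loss to optimal loss |
|---|---|
| unchanged | 2 |
| at half speed | 5/4 |
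| with the best timing for the given δ | κ |

The closest earlier work is [1] and its continuation by Sandal [2], who gives an iterative scheme for closed-form approximations with error bounds. The vanishing discount theory [3] concerns the limit δ → 0. Cost ratios of our type are usual for online algorithms, where balancing the cost of moving against the cost of waiting is a standard idea [4, 5]. The ratio for quadratic movement cost in [5] covers changing cost functions, but depends on a modulus of strong convexity. The undiscounted functional and its relation to gradient flows are studied in [6, 7]. We have not found Eq. (1), the minimax property of half speed, or the inequality of Sec. 3.1 in the literature.

The problem is formulated in Sec. 2. In Sec. 3 we derive lower bounds from Krotov's principle of extension [8], which is also the method of [1]. The three constants are determined in Sec. 4. Sec. 5 returns to harvesting, and Sec. 6 summarizes.

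## 2 Management Problems and Transition Problems

### 2.1 The transition loss

Consider the problem

$$\max\int_0^\infty e^{-\delta t}\,\Pi\,dt,\qquad \Pi=\gamma(x)\cdot u-u\cdot\Gamma u,\qquad \dot x=g(x)-u, \tag{2}$$

with continuous data. As in [1], put $S(x)=\Pi(x,g(x))$ and $\mu=\gamma-2\Gamma g$. We allow two cases:

1. There is one stock, and $\Gamma=\Gamma(x)>0$.
2. There are $n$ stocks, Γ is a constant symmetric positive definite matrix, and μ is a gradient.

In both cases $\mu=\nabla M$ for some $M$. We call $\tilde S=S-\delta M$ the *adjusted rent*. Suppose it is maximal at $x^{**}$, and put $U=\tilde S(x^{**})-\tilde S$. Since $\Pi=S-\mu\cdot\dot x-\dot x\cdot\Gamma\dot x$, the integration by parts familiar from [9] gives

$$\int_0^\infty e^{-\delta t}\Pi\,dt=M(x(0))+\frac{\tilde S(x^{**})}{\delta}-\int_0^\infty e^{-\delta t}\{\dot x\cdot\Gamma\dot x+U(x)\}\,dt \tag{3}$$

for stock paths that stay in a compact part of the state space. The last integral is the transition loss. It is the only term that depends on the policy.

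The rate δ thus acts in two places. It changes $U$, and with it the equilibrium, and it appears in the weight $e^{-\delta t}$. The first effect is explicit and we keep it exactly. From now on, "zero discount" means that the weight is dropped while $U$ is held fixed.

The substitution $dy=\sqrt{2\Gamma}\,dx$, with $y=0$ at $x^{**}$, turns the running loss into

$$L(y,\dot y)\stackrel{def}{=}\tfrac12|\dot y|^2+U(y),\qquad U\ge 0,\quad U(0)=0 .$$

Until Sec. 5 we study this form on all of $R^n$, with no constraint on $\dot y$. Our lower bounds remain valid under constraints, and our upper bounds remain valid whenever the proposed path is feasible.

**Definition 2.1** *A path is a locally absolutely continuous function on $[0,\infty)$ with locally square integrable derivative. A discount function is a nonincreasing function $D:[0,\infty)\to[0,\infty)$. We put*

$$I_D(y)=\int_0^\infty D(t)\,L(y,\dot y)\,dt,\qquad J_D(x)=\inf_{y(0)=x}I_D(y),$$

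*and write $I_\delta$, $J_\delta$ when $D(t)=e^{-\delta t}$, $\delta\ge0$.*

### 2.2 The zero-discount solution

**Definition 2.2 Convex problem:** *The transition problem is called convex if $U=\frac12|\nabla V|^2$ for a convex function $V\in C^1(R^n)$ with $V\ge V(0)=0$.*

The two propositions of this subsection are essentially known, compare [6]. We give proofs at the regularity used here.

**Proposition 2.1** *The problem is convex in each of the following cases.*

1. *$U$ is a finite convex function.*
2. *$U(x)=\sum_i U_i(x_i)$, where each $U_i$ is continuous, vanishes at $0$, is nonincreasing to the left of $0$ and is nondecreasing to the right.*

**Proof:** In case 2 take $V=\sum_i\left|\int_0^{x_i}\sqrt{2U_i}\right|$.

In case 1 take $V=J_0$. It is finite, since one can move straight to the origin, and it is convex because $L$ is. Let $p$ be a subgradient of $V$ at $x$. Moving from $x+tp$ to $x$ at constant velocity in time $t$ gives

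$$t|p|^2\le V(x+tp)-V(x)\le t\left\{\tfrac12|p|^2+U(x)\right\}+o(t),$$

so $|p|^2\le 2U(x)$. Conversely, let $t\le1$ and take a path from $x$ with $I_0(y)\le V(x)+t^2$. Then

$$t^2\ge\int_0^t\{L+p\cdot\dot y\}\,dt'\ge\int_0^t\left\{U(y)-\tfrac12|p|^2\right\}dt' .$$

On $[0,t]$ we have $|y-x|^2\le 2t\,(V(x)+1)$. Dividing by $t$ and letting $t\to0$ gives $2U(x)\le|p|^2$. The subdifferential is therefore a convex subset of a sphere, hence a single point. It follows that $V\in C^1$ and $|\nabla V|^2=2U$.

Q.E.D.

In the rest of Secs. 2–4 the problem is assumed to be convex. The equation $\dot y=-\nabla V(y)$, $y(0)=x$, has a unique solution $X_s(x)$, $s\ge0$. The running loss along it is

$$b_x(s)\stackrel{def}{=}|\nabla V(X_s(x))|^2 .$$

This function is continuous and nonincreasing; see [10] or [6, Proposition 3.2].

**Proposition 2.2** *Every path from $x$ with $I_0(y)<\infty$ satisfies*

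$$V(x)=-\int_0^\infty\nabla V(y)\cdot\dot y\,dt . \tag{4}$$

*The path $X_s(x)$ is optimal at zero discount, and $J_0(x)=V(x)=\int_0^\infty b_x\,ds$.*

**Proof:** The integrand in Eq. (4) is bounded in absolute value by $L$, so $V(y(t))$ has a limit. Since $\dot y$ and $\nabla V(y)$ are square integrable, $|y(t)|=O(\sqrt t)$ and $\liminf\sqrt t\,|\nabla V(y(t))|=0$. Convexity gives $V(y)\le|y|\,|\nabla V(y)|$, so the limit is zero. This proves Eq. (4) and $J_0\ge V$. Along the flow $\frac{d}{ds}V=-b_x$. Its loss is therefore finite, and equals $V(x)$ by Eq. (4).

Q.E.D.

## 3 An Extension to Independent Layers

### 3.1 Level times

We describe a state by the times at which its zero-discount running loss falls to each level.

**Definition 3.1 Level time:** *For $m>0$, let $\tau_x(m)$ be the length of the interval $\{s\ge0:\ b_x(s)>m\}$.*

It is finite, and $\tau_x(m)>s$ if and only if $b_x(s)>m$. Hence, for measurable $k\ge0$,

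$$\int_0^\infty\int_0^{\tau_x(m)}k(s)\,ds\,dm=\int_0^\infty k(s)\,b_x(s)\,ds . \tag{5}$$

The following inequality is the reason our constants do not depend on the dimension.

**Proposition 3.1 Contraction of level times** *For all $x,x'\in R^n$,*

$$\int_0^\infty|\tau_x(m)-\tau_{x'}(m)|^2\,dm\le|x-x'|^2 . \tag{6}$$

**Proof:** Suppose first that $V$ is smooth with Hessian at least $\epsilon>0$. The position and value of its minimum play no role in this step. Fix a vector $h$ and a point $x$ with $\nabla V(x)\ne0$, and put

$$a=\nabla V(X_s(x)),\qquad A=\nabla^2V(X_s(x)),\qquad \xi=\partial_hX_s(x),$$

where $\partial_h$ is the derivative with respect to $x$ in the direction $h$. Then $\partial_s a=-Aa$, $\partial_s\xi=-A\xi$ and $\xi(0)=h$. Consequently

$$\partial_sb=-2\,a\cdot Aa<0,\qquad \partial_hb=2\,a\cdot A\xi,\qquad b_x(s)\le e^{-2\epsilon s}b_x(0).$$

For $0<m<b_x(0)$ the implicit function theorem gives $\partial_h\tau=\partial_hb/|\partial_sb|$. Substitute $m=b_x(s)$ and use the Cauchy–Schwarz inequality for the form $A$:

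$$\int_0^{b_x(0)}(\partial_h\tau)^2\,dm=\int_0^\infty\frac{2(a\cdot A\xi)^2}{a\cdot Aa}\,ds\le\int_0^\infty2\,\xi\cdot A\xi\,ds=-\int_0^\infty\partial_s|\xi|^2\,ds\le|h|^2 . \tag{7}$$

For fixed $m$, the function $x\mapsto\tau_x(m)$ is smooth where it is positive. It is continuous everywhere, because $0\le\tau_x(m)\le(2\epsilon)^{-1}\log_+(b_x(0)/m)$. With $h=x'-x$ it follows that

$$|\tau_{x'}(m)-\tau_x(m)|^2\le\int_0^1\left(\partial_h\tau_{x+\lambda h}(m)\right)^2d\lambda ,$$

where the integrand is taken as zero when $\tau_{x+\lambda h}(m)=0$. Integrating over $m$ and using Eq. (7) proves Eq. (6) in this case.

For general $V$, let $V_\epsilon$ be a mollification of $V$ at scale $\epsilon$, plus $\frac\epsilon2|x|^2$. Then $\nabla V_\epsilon\to\nabla V$ locally uniformly. Since $\nabla V_\epsilon$ is monotone, the two flows from $x$ satisfy

$$|X^\epsilon_s-X_s|\le\int_0^s|\nabla V_\epsilon(X_{s'})-\nabla V(X_{s'})|\,ds'\to0 .$$

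Thus $b^\epsilon_x(s)\to b_x(s)$ for each $s$. These functions are monotone, so $\tau^\epsilon_x(m)\to\tau_x(m)$, except possibly at the countably many values that $b_x$ takes on a whole interval. The same holds at $x'$, and Fatou's lemma gives Eq. (6).

Q.E.D.

For $x'=0$, Eq. (6) reduces to the classical estimate $\int_0^\infty V(X_s(x))\,ds\le\frac12|x|^2$; see [6, Proposition 3.4]. The idea of reading a gradient flow as a superposition of components with different lifetimes has a precedent in the nonlinear spectral decompositions of [11].

### 3.2 A single layer

For a nonnegative scalar path $z$, put

$$\ell(z,\dot z)\stackrel{def}{=}\tfrac12\left(\dot z^2+\mathbf 1_{\{z>0\}}\right).$$

A fixed charge is paid until $z$ has been brought to zero. This is a continuous relative of the rent-or-buy problem [4].

**Proposition 3.2** *If $z\ge0$ is a path with $z(0)=\sigma$, then for $T>0$ and $\delta>0$,*

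$$\int_0^T\ell\,dt\ge\min\{\sigma,T/2\},\qquad \int_0^\infty e^{-\delta t}\ell\,dt\ge j_\delta(\sigma)\stackrel{def}{=}\int_0^\sigma(1-\delta s)_+\,ds .$$

*The second bound is attained.*

**Proof:** If $z>0$ on $[0,T)$, the first integral is at least $T/2$. Otherwise use $\ell\ge|\dot z|$ up to the first zero of $z$.

The bounded $C^1$ function $j=j_\delta$ satisfies $\delta j+\frac12j'^2=\frac12$. As long as $z>0$ we therefore have

$$e^{-\delta t}\ell=-\frac{d}{dt}\{e^{-\delta t}j(z)\}+\tfrac12e^{-\delta t}\{\dot z+j'(z)\}^2 .$$

Integrate up to the first zero of $z$, or to infinity if there is none. Equality holds for $\dot z=-j'(z)$, stopped at zero.

Q.E.D.

### 3.3 Global lower bounds

We now extend the problem by letting the numbers $\tau_x(m)$, one for each $m$, be steered independently of each other.

**Proposition 3.3 Lower bounds** *For every path $y$ from $x$, every $T>0$ and every $\delta>0$,*

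$$\int_0^TL(y,\dot y)\,dt\ \ge\ \int_0^{T/2}b_x(s)\,ds , \tag{8}$$

$$I_\delta(y)\ \ge\ \Phi_\delta(x)\stackrel{def}{=}\int_0^{1/\delta}(1-\delta s)\,b_x(s)\,ds . \tag{9}$$

**Proof:** The level times of the origin vanish. By proposition 3.1, $t\mapsto\tau_{y(t)}$ is therefore a locally absolutely continuous curve in the Hilbert space $L^2(0,\infty)$. It is the integral of its derivative $\psi$, and $\|\psi(t)\|\le|\dot y(t)|$ almost everywhere. Choose $\psi(t,m)$ jointly measurable and put

$$z(t,m)=\tau_x(m)+\int_0^t\psi(t',m)\,dt' .$$

For each $t$ we have $z(t,\cdot)=\tau_{y(t)}$ almost everywhere. By Fubini's theorem, $z(\cdot,m)$ is a nonnegative scalar path for almost every $m$. The set $\{m:\tau_{y(t)}(m)>0\}$ has length $2U(y(t))$. Hence

$$L(y,\dot y)\ge\int_0^\infty\ell\big(z(t,m),\dot z(t,m)\big)\,dm\qquad\text{for almost every }t .$$

Integrate in time and apply proposition 3.2 for each $m$. Then use Eq. (5), with $k=\mathbf 1_{[0,T/2]}$ and with $k=(1-\delta s)_+$ respectively.

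Q.E.D.

## 4 Bounds on Accuracy

A *clock* is a nonnegative scalar path $s(t)$ with $s(0)=0$. The path $y(t)=X_{s(t)}(x)$ is called a *retiming* of the zero-discount path. Its running loss is

$$L=\tfrac12(1+\dot s^2)\,b_x(s). \tag{10}$$

### 4.1 Constant speed

**Proposition 4.1** *For $\theta>0$ let $y_\theta(t)=X_{\theta t}(x)$, the path of the feedback $\dot y=-\theta\nabla V(y)$. For every discount function $D$,*

$$I_D(y_\theta)\le C_\theta\,J_D(x),\qquad C_\theta=(1+\theta^2)\max\left\{1,\frac1{2\theta}\right\}.$$

*In particular $C_1=2$ and $C_{1/2}=5/4$. Whenever $U(x)>0$, we have $\sup_{\delta>0}I_\delta(y_\theta)/J_\delta(x)=C_\theta$.*

**Proof:** The loss of $y_\theta$ on $[0,T]$ is $\frac12(1+\theta^2)\int_0^Tb_x(\theta t)\,dt$. If $\theta\ge\frac12$, use $b_x(\theta t)\le b_x(t/2)$. If $\theta\le\frac12$, substitute $s=\theta t$ and enlarge the interval. In both cases the loss is at most $C_\theta\int_0^{T/2}b_x\,ds$.

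By Eq. (8), this is at most $C_\theta$ times the loss on $[0,T]$ of any path from $x$. The comparison extends to $T=\infty$ by monotone convergence. It then extends to $D=\int_0^\infty\mathbf 1_{\{D>\lambda\}}\,d\lambda$, since each set $\{D>\lambda\}$ is an initial interval.

For the last assertion, standing still gives $J_\delta(x)\le U(x)/\delta$, and clearly $J_\delta(x)\le V(x)$. On the other hand,

$$\lim_{\delta\to\infty}\delta I_\delta(y_\theta)=(1+\theta^2)U(x),\qquad \lim_{\delta\to0}I_\delta(y_\theta)=\frac{1+\theta^2}{2\theta}V(x).$$

Q.E.D.

Half speed is also the best choice among all continuous feedbacks, including those that leave the zero-discount path. This is true for each problem separately.

**Proposition 4.2 The minimax feedback** *Fix a convex problem with $U\not\equiv0$. Let $f:R^n\to R^n$ be continuous and let $C\le5/4$. Suppose that from every $x$ there is a solution of $\dot y=f(y)$ on $[0,\infty)$ with $I_\delta(y)\le C\,J_\delta(x)$ for all $\delta>0$. Then $f=-\frac12\nabla V$ and $C=5/4$.*

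**Proof:** Letting $\delta\to\infty$ gives $\frac12|f|^2+U\le\frac54U$ at every point, that is, $|f|\le\frac12|\nabla V|$. Letting $\delta\to0$ gives $I_0(y)\le\frac54V(x)$. By Eq. (4),

$$0\ge I_0(y)-\tfrac54V(x)=\int_0^\infty\Big\{\tfrac12\big(|\nabla V|-2|f|\big)\big(|\nabla V|-\tfrac12|f|\big)+\tfrac54\big(|f||\nabla V|+f\cdot\nabla V\big)\Big\}dt .$$

Both terms are continuous and nonnegative, so both vanish at $t=0$. Together with $|f|\le\frac12|\nabla V|$, this gives $f(x)=-\frac12\nabla V(x)$. Proposition 4.1 now gives $C=5/4$.

Q.E.D.

### 4.2 A universal clock

When δ is known the speed may vary with $\delta t$. We look for a clock whose loss is a fixed multiple of $\Phi_\delta$, whatever $b_x$ may be. It is built from the following function.

**Proposition 4.3 The constant κ** *There is a unique $Z\in C^1[0,1]$ with $0\le Z(\rho)\le\rho$ and*

$$Z'=\tfrac12\left(1+\sqrt{1-Z^2/\rho}\,\right),\qquad 0<\rho\le1 . \tag{11}$$

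*Its derivative is nonincreasing, with $Z'(0)=1$ and $Z'(1)>\frac12$. The number $\kappa\stackrel{def}{=}1/Z(1)$ satisfies $\frac87\le\kappa\le\frac{1000}{873}$.*

**Proof:** On the right of Eq. (11), replace $Z$ by the nearest point of $[0,\rho]$, and assign the value $1$ at $\rho=0$. The resulting function is continuous, bounded and nonincreasing in $Z$. Hence the solution with $Z(0)=0$ exists, is unique, and lies between any subsolution and supersolution that start at $0$.

Since $\frac12\le Z'\le1$, we have $0\le Z\le\rho$, so the replacement has no effect. Also $2\rho Z'\ge Z$. Thus $Z^2/\rho$ is nondecreasing and $Z'$ is nonincreasing.

A function $Y$ with $0\le Y\le\rho$ and $Y'\ge\frac12$ is a supersolution if $4\rho Y'(1-Y')\le Y^2$, and a subsolution if the reverse inequality holds. For $Y_+=\rho-\rho^2/8$ and $Y_-=Y_+-\rho^4/500$ we find

$$4\rho Y_+'(1-Y_+')=\rho^2-\frac{\rho^3}4\le\rho^2-\frac{\rho^3}4+\frac{\rho^4}{64}=Y_+^2,$$

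$$4\rho Y_-'(1-Y_-')=\rho^2-\frac{\rho^3}4+\frac{4\rho^4}{125}-\frac{2\rho^5}{125}-\frac{4\rho^7}{15625}\ge Y_+^2\ge Y_-^2 ,$$

where we used $\frac2{125}-\frac4{15625}>\frac1{64}$. Therefore $0.873\le Z(1)\le0.875$, which also gives $Z'(1)>\frac12$.

Q.E.D.

The power series $Z=\rho-\rho^2/8-\rho^4/1024-3\rho^5/10240-\cdots$ gives the numerical value $\kappa\approx1.1448$.

**Definition 4.1 The universal clock:** *Let $c(t)\in[0,1)$ be determined by $\kappa Z\big((1-c(t))^2\big)=e^{-t}$.*

**Proposition 4.4 Two-sided bound** *For every convex problem, every $x$ and every $\delta>0$, the retiming $y(t)=X_{c(\delta t)/\delta}(x)$ has loss exactly $\kappa\,\Phi_\delta(x)$. Hence*

$$\Phi_\delta(x)\le J_\delta(x)\le I_\delta(y)=\kappa\,\Phi_\delta(x)\le\kappa\,J_\delta(x).$$

**Proof:** The clock $c$ increases from $0$ towards $1$. Evaluate $Z$ and $Z'$ at $\rho=(1-c)^2$. Differentiating the definition of $c$, and using $Z^2=4\rho Z'(1-Z')$, we obtain

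$$\dot c=\frac{Z}{2(1-c)Z'},\qquad 1+\dot c^2=\frac1{Z'} . \tag{12}$$

It follows that

$$\tfrac12e^{-t}(1+\dot c^2)=\frac{\kappa Z}{2Z'}=\kappa\,(1-c)\,\dot c . \tag{13}$$

Insert this in Eq. (10) and substitute $s=c(\delta t)/\delta$ to get $I_\delta(y)=\kappa\Phi_\delta(x)$. The inequalities follow from Eq. (9).

Q.E.D.

This proves Eq. (1). In particular, the single quadrature $\frac{2\kappa}{1+\kappa}\Phi_\delta(x)$ gives $J_\delta(x)$ with a relative error below 7%.

The clock is designed for the worst case, and for small δ the unchanged path is better. By Eq. (9), the excess loss of that path satisfies

$$I_\delta(y_1)-J_\delta(x)\le\int_0^\infty\{e^{-\delta s}-(1-\delta s)_+\}\,b_x\,ds\le\frac{\delta^2}{2}\int_0^\infty s^2\,b_x\,ds .$$

### 4.3 Sharpness

One might hope to improve on κ by fitting the clock to the problem and the initial state. The worst case does not improve.

**Proposition 4.5** *Let $\delta>0$ and $1<\kappa'<\kappa$.*

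1. *There are a convex problem, in some dimension, and a state $x$ such that every retiming has loss greater than $\kappa'J_\delta(x)$. For this problem $J_\delta(x)<(\kappa/\kappa')\,\Phi_\delta(x)$.*
2. *There are a convex problem with $n=1$ and a state $x$ such that $J_\delta(x)>\kappa'\,\Phi_\delta(x)$.*

**Proof:** By rescaling time and $V$ we may take $\delta=1$.

We first construct a loss profile β for which $c$ is the best clock. Let

$$\theta(s)=\sqrt{1/Z'((1-s)^2)-1}\quad(0\le s\le1),\qquad\theta(s)=0\quad(s\ge1).$$

This function is continuous, nonincreasing and less than $1$. By Eq. (12), $\dot c=\theta(c)$. Put

$$w(s)=\exp\left(-\int_0^s\frac{2\theta}{1-\theta^2}\,ds'\right),\qquad\beta=\frac{2w}{1-\theta^2}.$$

Then β is continuous and nonincreasing, and $\beta=2w=2w(1)>0$ on $[1,\infty)$. Since $w'=-\theta\beta$, every clock satisfies

$$\tfrac12e^{-t}(1+\dot s^2)\beta(s)=-\frac d{dt}\{e^{-t}w(s)\}+\tfrac12e^{-t}\beta(s)\{\dot s-\theta(s)\}^2 . \tag{14}$$

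Taking $s=c$, integrating, and using Eq. (13), we find

$$\kappa\int_0^1(1-s)\beta(s)\,ds=w(0)=1 . \tag{15}$$

Fix $\Lambda>1$. For an arbitrary clock let $t_\Lambda\le\infty$ be the first time it reaches Λ, and let $Q$ be the integral of the left side of Eq. (14) over $[0,t_\Lambda)$. Then $Q\ge1-e^{-t_\Lambda}w(1)$. By the Cauchy–Schwarz inequality,

$$Q\ge w(1)\int_0^{t_\Lambda}e^{-t}\dot s^2\,dt\ge w(1)\,\Lambda^2e^{-t_\Lambda}.$$

Combining the two estimates gives

$$Q\ge\frac{\Lambda^2}{1+\Lambda^2}. \tag{16}$$

*Part 1.* Let $K>0$ and $n=\lceil K\beta(0)\rceil$. For $i=1,\dots,n$ let $\sigma_i$ be the length of $\{s\in[0,\Lambda):K\beta(s)>i-1\}$. For $s<\Lambda$, exactly $\lceil K\beta(s)\rceil$ of the numbers $\sigma_i$ exceed $s$. Take

$$V(y)=\sum_iH(y_i),\qquad H(0)=0,\quad H'(z)=\max\{-1,\min\{1,nz\}\},\qquad x_i=\sigma_i+\frac1n .$$

Coordinate $i$ of the flow has unit speed until time $\sigma_i$, so $b_x\ge K\beta$ on $[0,\Lambda)$. By Eq. (16), every retiming has loss at least $K\Lambda^2/(1+\Lambda^2)$.

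On the other hand, $H'(z)^2\le\mathbf 1_{\{z>0\}}$ for $z\ge0$. Steering each coordinate as in proposition 3.2, and using Eq. (15), gives

$$J_1(x)\le\sum_ij_1(x_i)\le1+\int_0^1(1-s)\lceil K\beta(s)\rceil\,ds\le\frac K\kappa+\frac32 .$$

Large Λ and $K$ give the first claim. Applying it to the universal clock gives the second.

*Part 2.* Put $\eta(s)=1+\int_s^\Lambda\sqrt\beta\,ds'$ for $0\le s\le\Lambda$, and $x=\eta(0)$. Define $V'(\eta(s))=\sqrt{\beta(s)}$. Extend $V'$ as a constant to the right of $x$, and by $V'(z)=z\sqrt{\beta(\Lambda)}$ for $z\le1$. With $V(0)=0$ this is a convex problem. Its flow is $X_s(x)=\eta(s)$ for $s\le\Lambda$, so $\Phi_1(x)=1/\kappa$.

Replacing a path $y$ from $x$ by $\min\{y,x\}$ does not increase its loss. Until it first reaches $1$, the new path equals $\eta(s(t))$ for a clock $s$. Thus $J_1(x)\ge\Lambda^2/(1+\Lambda^2)$ by Eq. (16), and it suffices to take Λ large.

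Q.E.D.

## 5 Applications

### 5.1 One stock with a moratorium

We return to Eq. (2) in the original variable, and impose the constraint $u\ge0$ of [1]. The factor 5/4 survives even when this constraint binds.

**Proposition 5.1 A closed-form harvest rule** *Consider one stock on an interval, with continuous data, $\Gamma>0$ and $g\ge0$, and let $\delta>0$. Suppose that $\tilde S$ is strictly increasing for $x<x^{**}$ and strictly decreasing for $x>x^{**}$, and that $g>0$ for $x<x^{**}$. Then, from every initial stock, the rule*

$$\hat u(x)=\max\left\{0,\ g(x)+\frac{\operatorname{sgn}(x-x^{**})}{2}\sqrt{\frac{\tilde S(x^{**})-\tilde S(x)}{\Gamma(x)}}\right\} \tag{17}$$

*has at most $5/4$ times the transition loss of any policy with $u\ge0$.*

**Proof:** Let the initial stock be $x_1<x^{**}$. The rule gives the speed $v=\min\{g,\frac12\sqrt{U/\Gamma}\}$, which is positive on $[x_1,x^{**})$. Its path $\hat x$ reaches $x$ at time $\vartheta(x)=\int_{x_1}^xdx'/v(x')$, and stays at $x^{**}$ if it gets there. The function $U(\hat x(t))$ is nonincreasing, and the running loss is at most $\frac54U(\hat x)$. As in proposition 4.1, it is enough to prove

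$$\int_0^T\{\Gamma\dot x^2+U(x)\}\,dt\ge\int_0^TU(\hat x)\,dt \tag{18}$$

for all $T$ and all paths from $x_1$ with $\dot x\le g(x)$.

Replacing $x$ by $\max\{x,x_1\}$ keeps the constraint and does not increase the running loss, so we may assume $x\ge x_1$. Let $t_1\le\infty$ be the first time that $x$ reaches $x^{**}$. Before $t_1$ the running loss is at least each of $U$, $U\dot x/g$ and $2\sqrt{\Gamma U}\,\dot x$. Hence it is at least $U\dot\lambda$, where

$$\lambda(t)=\int_0^t\max\{1,\dot x/v(x)\}\,dt' .$$

We have $\lambda(t)\ge t$ and $\lambda(t)\ge\vartheta(x(t))$. The second inequality gives $U(x(t))\ge U(\hat x(\lambda(t)))$. The loss on $[0,t]$ is therefore at least $\int_0^{\lambda(t)}U(\hat x)\,dt'$, which proves Eq. (18) for $T<t_1$. For $T\ge t_1$, let $t\uparrow t_1$. Then $\lim\lambda(t)\ge\vartheta(x^{**})$, and the lower bound becomes $\int_0^\infty U(\hat x)\,dt'$.

For $x_1>x^{**}$ the rule is never truncated. The same argument applies in the opposite direction, with $v=\frac12\sqrt{U/\Gamma}$.

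Q.E.D.

Eq. (17) differs from the zero-discount formula [1, Eq. (83)] in two places: $S$ is replaced by $\tilde S$, and the square root is halved.

### 5.2 An example

The fishery of [1, Sec. 5.2] has $g=x(1-x)$, $\gamma=1-x_0/x$, $x_0=0.2$ and $\Gamma=0.1$. On $(0,1]$ we find

$$\tilde S=(x-x_0)(1-x)-\Gamma x^2(1-x)^2-\delta\left(x-x_0\ln x-\Gamma x^2+\tfrac23\Gamma x^3\right).$$

Here $S''\le-2+\Gamma<0$ and $\mu'=x_0/x^2-2\Gamma+4\Gamma x>0$. Thus $\tilde S$ is strictly concave for every $\delta>0$. Its maximum is interior, since $\tilde S'(0^+)=+\infty$ and $\tilde S'(1)<0$. Proposition 5.1 therefore applies at every discount rate and every initial stock in $(0,1]$.

### 5.3 Two cases without a uniform bound

*The lifted rule.* For $0<\delta<1$, take on $[0,1]$

$$\Gamma=\tfrac12,\qquad\mu=x,\qquad S=1-\tfrac12\delta^2(x-1)^2 .$$

These data come from $\gamma=\sqrt{x^2+2S}$ and $g=\gamma-x>0$. We have $x^{**}=\delta/(1+\delta)$ and $U=\frac12k^2(x-x^{**})^2$, where $k^2=\delta+\delta^2$. The rule [1, Eq. (83)] is $\dot x=\delta(1-x)$, and lifting it gives $\dot x=-\delta(x-x^{**})$.

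From $x^{**}+d$, with $d>0$, the lifted rule has loss $(\delta^2+k^2)d^2/(6\delta)\ge d^2/6$. The feasible rule $\dot x=-k(x-x^{**})$ has loss at most $kd^2/2$. The ratio is at least $1/(3k)$, which is unbounded over this family, although proposition 5.1 covers every member. The model varies with δ here, so this does not conflict with an O(δ²) estimate for a fixed model.

*A problem that is not convex.* Let $U=\frac12V'^2$ with $V'(y)=\min\{y,1+\epsilon-y\}$ on $[0,1]$, and start at $y=1$. Standing still costs $\epsilon^2/(2\delta)$. Under $\dot y=-\theta V'(y)$ we have $V'(y(t))=\epsilon e^{\theta t}$ up to a time $t_\epsilon$ that tends to infinity as $\epsilon\to0$. For $\delta\le2\theta$ the loss is at least $\frac12\epsilon^2t_\epsilon$. Thus convexity cannot be dropped from proposition 4.1, whatever the speed.

## 6 Summary and Conclusions

For convex transition problems with quadratic adjustment cost, the zero-discount path gives guarantees that hold at every discount rate and in every dimension. Its level times map the state space contractively into a family of scalar problems that can be solved exactly. This yields the two-sided bound (1) and the sharp factors 2, 5/4 and κ. For a fixed nonzero state cost, half speed is the unique continuous minimax feedback. For one stock it gives the explicit rule (17).

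Three limitations should be noted. With several stocks we need μ to be a gradient, and we do not treat binding harvest constraints. The factors compare transition losses, not total values. Finally, the factors 2 and 5/4 are sharp in every nontrivial convex problem, whereas κ is shown to be sharp only over the class of definition 2.2. We do not know the best constant for retimings when $U$ itself is convex.
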